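\documentclass{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\thS}{\mathbb{S}}
\newcommand{\thT}{\mathbb{T}}
\newcommand{\Univ}{\mathtt{Univ}}
\newcommand{\lpr}{\lambda\Pi/\mathcal{R}}
\newcommand{\rw}{\hookrightarrow}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\Type}{\cn{Type}}
\newcommand{\Set}{\cn{Set}}
\newcommand{\El}{\cn{El}}
\newcommand{\Ty}{\cn{Ty}}
\newcommand{\Nf}{\cn{Nf}}
\newcommand{\Sp}{\cn{Sp}}
\newcommand{\Ev}{\cn{Ev}}
\newcommand{\Env}{\cn{Env}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\neu}{\mathrm{neu}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\spn}{\mathrm{sp}}
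\newcommand{\ev}{\mathrm{ev}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Universal Theories for Logical Frameworks\\ with and without Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To express a translation as a theory morphism, one often has to extend the target theory first.
We ask whether a single finite target can serve for all finite sources.
For LF with $\beta\eta$-conversion, it can.
We give a third-order theory with 22 declarations into which every finite LF theory has an adequate morphism, that is, one that is bijective, up to conversion, on the objects of every type in every context.

This fails without $\eta$: no finite LF theory then receives inhabitation-reflecting morphisms from all the others.
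It also fails in two ways in the $\lambda\Pi$-calculus modulo rewriting, with or without $\eta$, even if arbitrary morphisms are allowed.
No finite confluent and terminating theory receives morphisms from all such theories.
And a finite theory that receives morphisms from all finite confluent theories must identify all objects.
\end{abstract}

\section{Introduction}

\paragraph{Motivation and Related Work}
In the logical framework LF~\cite{HHP93}, a deductive system is presented as a theory, which is a finite list of typed constants.
The $\lambda\Pi$-calculus modulo rewriting~\cite{CD07} ($\lpr$), on which Dedukti is based, also allows rewrite rules.
Traversi\'e and Rabe~\cite{TR25} develop \emph{theory morphisms} for $\lpr$.
A morphism defines each constant of one theory by a term of another, and thereby transports all statements and proofs.

In their main case studies, the intended target has to be extended before the morphism can be written.
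Soft-sorted logic receives dependent pairs, unsorted logic receives dependent implication, and the theory of integers receives both, along with proof irrelevance.
This suggests a question that, to our knowledge, has not been studied:
\begin{quote}
Can the target be prepared once and for all? Is there one finite theory into which every finite theory can be mapped by a theory morphism, without loss?
\end{quote}
The last two words matter, because any LF theory can be collapsed onto a single inhabited type.
We should at least require that the morphism reflects inhabitation, a form of conservativity~\cite{Rab24}.
The usual standard for LF encodings is the stronger property of adequacy, a compositional bijection on canonical forms~\cite{HHP93,HL07}.

Several known results are close to this question.
Blanqui et al.~\cite{BDG23} propose their theory $\mathcal{U}$ as a candidate universal theory, in the sense that it contains a long list of logics as sub-theories.
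Avrillon et al.~\cite{AKL26} reduce every generalized algebraic theory to one with two fixed sorts, but the operations still depend on the source.
LF has been encoded in a logic programming language~\cite{FM90} and in LF itself~\cite{MC12}.
Those encodings separate terms from their typing judgments, and they are not theory morphisms.
For simple types, Statman's hierarchy theorem gives one type into which every type maps by a definable injection on closed terms, see~\cite{WWK17}.
It concerns neither surjectivity nor dependent types.
In group theory, the analogous question is answered by Higman's universal finitely presented group~\cite{Hig61}.

\paragraph{Contribution}
We answer the question for LF and for $\lpr$, each with and without $\eta$. All theories are finite.

Firstly, we construct an LF theory $\Univ$ such that, in the presence of $\eta$, every LF theory has an adequate morphism into $\Univ$ (Theorem~\ref{thm:univ}).
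Thus, beyond one fixed list of declarations, LF needs only definitions.
In particular, constants of order greater than three add no expressive power.
The main new device is a way to certify the result of a substitution.
The certificate is unique, and it can be built without inspecting the substituted term.

Secondly, we show that $\eta$ is necessary, even if adequacy is weakened to conservativity (Theorem~\ref{thm:eta}).

Thirdly, we show that the result does not extend to rewriting.
Traversi\'e and Rabe single out two features of $\lpr$, type-level rewriting and untyped conversion, and ask whether they disturb the meta-theory of LF.
For the two meta-theorems that they study, they do not.
For universality, both do.
Type-level rules exclude a confluent and terminating target for all confluent and terminating theories (Theorem~\ref{thm:arity}).
Untyped conversion with object-level rules excludes any non-degenerate target for all confluent theories (Theorem~\ref{thm:untyped}).

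\paragraph{Overview}
Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:lf} treats LF, and Section~\ref{sec:rew} treats rewriting.

\section{Theories and Theory Morphisms}\label{sec:prelim}

We use the syntax and typing rules of~\cite[Section 2]{TR25}. Objects, types, and kinds are given by
\[
M ::= c \mid x \mid \lambda x{:}A.\,M \mid M\,M \qquad
A ::= a \mid \Pi x{:}A.\,A \mid \lambda x{:}A.\,A \mid A\,M \qquad
K ::= \Type \mid \Pi x{:}A.\,K .
\]
A \emph{theory} is a well-formed finite list of declarations $c:A$ and $a:K$ and of type-preserving rules $\ell\rw r$.
Here $\ell$ is a constant applied to patterns built from constants and variables.
An \emph{LF theory} has no rules.
Conversion $\equiv$ is generated on all terms, well typed or not, by $\beta$, by the rules, and optionally by $\eta$.
A type $a\,\vec M$ is \emph{atomic}.
Atomic types and $\Type$ have order $0$, and $\Pi x{:}A.\,X$ has order $\max(\mathrm{ord}(A)+1,\mathrm{ord}(X))$.

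With $\eta$, the annotations of abstractions do not affect conversion, since $\lambda x{:}A.\,t$ and $\lambda x{:}B.\,t$ are both convertible to $\lambda x{:}A.\,(\lambda x{:}B.\,t)\,x$.
In that variant we drop them when reducing terms, and we orient $\eta$ as a reduction.
A theory is \emph{confluent} if reduction is confluent on all terms.
It is \emph{convergent} if, in addition, all well-typed terms are strongly normalizing.

A \emph{theory morphism} $\mu:\thS\to\thT$ assigns a closed term of $\thT$ to each constant of $\thS$ and is extended homomorphically.
It must satisfy $\vdash_\thT\mu(k):\mu(X)$ for each declaration $k:X$, and $\mu(\ell)\equiv\mu(r)$ for each rule.
Morphisms commute with substitution and preserve conversion and typing.
This is the Judgment Preservation theorem of~\cite[Section 3.2]{TR25}, whose proof uses neither confluence nor termination.

\begin{definition}
A morphism $\mu:\thS\to\thT$ is \emph{conservative} if, whenever $\Delta\vdash_\thS A:\Type$ and $\mu(A)$ is inhabited in $\mu(\Delta)$, the type $A$ is inhabited in $\Delta$.
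It is \emph{adequate} if, for all such $\Delta$ and $A$, it induces a bijection
\[
\{M \mid \Delta\vdash_\thS M:A\}/{\equiv}\ \longrightarrow\ \{N\mid\mu(\Delta)\vdash_\thT N:\mu(A)\}/{\equiv}.
\]
\end{definition}

Adequate morphisms are conservative.
We use the following standard facts about LF with $\eta$~\cite{HHP93,Geu92,HP05}.
\begin{itemize}
\item[(F1)] Conversion is untyped $\beta\eta$-conversion, with $\Pi$ read as a constant. Hence products are injective. If $h\,\vec M\equiv h'\,\vec N$, where $h,h'$ are constants or variables, then $h=h'$ and the arguments are pairwise convertible.
\item[(F2)] Typing is stable under weakening and substitution, and types are unique up to conversion. Every well-formed type is convertible to one built from atomic types by products. Every well-typed object is convertible to a \emph{canonical} one of the same type. A canonical object has the form $\lambda\vec z.\,h\,\vec N$, where $h\,\vec N$ has atomic type and each $N_j$ is canonical.
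\end{itemize}
We also use two confluence criteria.
\begin{itemize}
\item[(R1)] Weakly orthogonal higher-order rewrite systems are confluent~\cite{OR94}. This covers $\beta$ or $\beta\eta$ together with any set of left-linear, non-overlapping rules in which the last argument of each left-hand side is not a variable.
\item[(R2)] Let $\to_1$ and $\to_2$ be confluent. Suppose that whenever $t\to_1t_1$ and $t\to_2t_2$, there is $t_3$ with $t_1\to_2t_3$ and $t_2\to_1^*t_3$. Then ${\to_1}\cup{\to_2}$ is confluent (Hindley--Rosen, see~\cite[Section 3.3]{Bar84}).
\end{itemize}

\section{A Universal Theory for LF}\label{sec:lf}

Until Section~\ref{sec:eta}, we work in LF with $\eta$ and omit the annotations of abstractions.

\subsection{Formal Definition}

\paragraph{Overview}
We want to obtain each constant of the source from a generic constant that takes a description of its type.
A morphism sends products to products.
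The image of $c:\Pi y{:}A.\,B$ therefore receives an actual LF function $y$, of arbitrary order, which it cannot inspect.
It can \emph{reify} $y$ into syntax by applying it to represented variables, as in normalization by evaluation~\cite{BS91}.
But it must then return an object of type $B$, where $y$ itself occurs.
So the generic constant needs evidence that $B$ is the result of a hereditary substitution~\cite{WCPW02}.
This evidence must be built uniformly in $y$.
It must also be unique, or the target will have more objects than the source.

Our evidence is a copy of $B$ in which each use of $y$ is replaced by a call to a variable $s$, which we call a \emph{selector}.
The call passes the reified arguments, the actual result, and evidence that this is the result.
One instance of $s$ turns the copy into the generic description of $B$, and another turns it into the substituted one.
The selector has order one, whatever the order of $y$.

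Finally, the generic constant must not inhabit every type.
We therefore index everything by a \emph{world}.
A world is built from the description of a theory, and the described constants are available only there.

\paragraph{The Target Theory}
The theory $\Univ$ starts with the declaration $\cn{W}:\Type$.
All later constants, except the last two, are \emph{local}.
They take a first argument $w:\cn{W}$, which we hide, and which is passed to every local constant in their type.

We first declare atomic types, and then codes for types, normal forms, and spines, i.e., lists of arguments~\cite{CP03}.
\begin{align*}
&\Set:\Type && \El:\Set\to\Type && \cn{u}:\Set && \cn{dec}:\El\,\cn{u}\to\Set\\
&\Ty:\Type && \Nf:\Ty\to\Type && \Sp:\Ty\to\Set\to\Type
\end{align*}
\[
\Ev:\Pi\tau{:}\Ty.\ \Nf\,\tau\to\Pi a{:}\Set.\ \Sp\,\tau\,a\to\El\,a\to\Type
\]
The type $\Ev\,\tau\,n\,a\,p\,v$ says that applying the normal form $n$ to the spine $p$ yields $v$.
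We abbreviate
\begin{align*}
\Var\,\tau&=\Pi a{:}\Set.\ \Sp\,\tau\,a\to\El\,a, &
\neu\,x&=\lambda a\,p\,v\,e.\ x\,a\,p,\\
\Sel\,\tau\,n&=\Pi a{:}\Set.\ \Pi p{:}\Sp\,\tau\,a.\ \Pi v{:}\El\,a.\ \Ev\,\tau\,n\,a\,p\,v\to\El\,a, &
\val&=\lambda a\,p\,v\,e.\ v.
\end{align*}
For $x:\Var\,\tau$, both $\neu\,x$ and $\val$ have type $\Sel\,\tau\,n$.
If $Q$ is a function on $\Sel\,\tau\,n$, we write $Q^\circ$ for $\lambda x.\,Q\,(\neu\,x)$.
The next declarations are as follows, where $\tau:\Ty$, $\sigma:\Var\,\tau\to\Ty$, $n:\Nf\,\tau$, $Q:\Sel\,\tau\,n\to\Ty$, and $a:\Set$.
\begin{align*}
\cn{base}&:\Set\to\Ty\\
\cn{pi}&:\Pi\tau.\ (\Var\,\tau\to\Ty)\to\Ty\\
\cn{in}&:\Pi a.\ \El\,a\to\Nf\,(\cn{base}\,a)\\
\cn{lam}&:\Pi\tau\,\sigma.\ (\Pi x{:}\Var\,\tau.\ \Nf\,(\sigma\,x))\to\Nf\,(\cn{pi}\,\tau\,\sigma)\\
\cn{nil}&:\Pi a.\ \Sp\,(\cn{base}\,a)\,a\\
\cn{cons}&:\Pi\tau\,n\,Q\,a.\ \Sp\,(Q\,\val)\,a\to\Sp\,(\cn{pi}\,\tau\,Q^\circ)\,a\\
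\cn{stop}&:\Pi a.\ \Pi v{:}\El\,a.\ \Ev\,(\cn{base}\,a)\,(\cn{in}\,a\,v)\,a\,(\cn{nil}\,a)\,v\\
\cn{step}&:\Pi\tau\,n\,Q\,a.\ \Pi p{:}\Sp\,(Q\,\val)\,a.\ \Pi P{:}(\Pi s{:}\Sel\,\tau\,n.\ \Nf\,(Q\,s)).\ \Pi v{:}\El\,a.\\
&\qquad \Ev\,(Q\,\val)\,(P\,\val)\,a\,p\,v\to
\Ev\,(\cn{pi}\,\tau\,Q^\circ)\,(\cn{lam}\,\tau\,Q^\circ\,P^\circ)\,a\,(\cn{cons}\,\tau\,n\,Q\,a\,p)\,v\\
\Env&:\Ty\to\Type\\
\cn{hd}&:\Pi\tau\,\sigma.\ \Env\,(\cn{pi}\,\tau\,\sigma)\to\Var\,\tau\\
\cn{tl}&:\Pi\tau\,\sigma.\ \Pi E{:}\Env\,(\cn{pi}\,\tau\,\sigma).\ \Env\,(\sigma\,(\cn{hd}\,\tau\,\sigma\,E))
\end{align*}
In the last two declarations, we show the world arguments as subscripts.
\[
\cn{world}:(\Pi w{:}\cn{W}.\ \Ty_w)\to\cn{W}
\qquad\qquad
\cn{gen}:\Pi d{:}(\Pi w{:}\cn{W}.\ \Ty_w).\ \Env_{\cn{world}\,d}\,(d\,(\cn{world}\,d))
\]
In total, $\Univ$ has 8 type constants and 14 object constants, all of order at most three.

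\subsection{Defining the Translation}

Fix a world. A type is \emph{small} if it is built from types $\El\,a$ of that world by products.

\begin{definition}[Reification]\label{def:reify}
For each small type $A=\Pi\vec z.\,\El\,a$, we define terms $\code{A}$, $\dn_A$, $\spn_A$, and $\ev_A$ by recursion, using the abbreviations
\[
\up_A\,x=\lambda\vec z.\ x\,a\,(\spn_A\,\vec z),\qquad
\mix_A\,f\,s=\lambda\vec z.\ s\,a\,(\spn_A\,\vec z)\,(f\,\vec z)\,(\ev_A\,f\,\vec z).
\]
For $A=\El\,a$, the four terms are $\cn{base}\,a$, $\cn{in}\,a$, $\cn{nil}\,a$, and $\cn{stop}\,a$.
For $C=\Pi y{:}A.\,B$ with $B=\Pi\vec z.\,\El\,b$, write $t[M]$ for $t[y\leftarrow M]$ and put
\begin{align*}
\sigma&=\lambda x.\ \code{B}[\up_A\,x], & F&=\lambda x.\ (\dn_B\,(f\,y))[\up_A\,x],\\
Q_y&=\lambda s.\ \code{B}[\mix_A\,y\,s], & P_y&=\lambda s.\ (\dn_B\,(f\,y))[\mix_A\,y\,s].
\end{align*}
Then
\begin{align*}
\code{C}&=\cn{pi}\,\code{A}\,\sigma,\\
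\dn_C&=\lambda f.\ \cn{lam}\,\code{A}\,\sigma\,F,\\
\spn_C&=\lambda y\,\vec z.\ \cn{cons}\,\code{A}\,(\dn_A\,y)\,Q_y\,b\,(\spn_B\,\vec z),\\
\ev_C&=\lambda f\,y\,\vec z.\ \cn{step}\,\code{A}\,(\dn_A\,y)\,Q_y\,b\,(\spn_B\,\vec z)\,P_y\,(f\,y\,\vec z)\,(\ev_B\,(f\,y)\,\vec z).
\end{align*}
\end{definition}

The recursion only looks at the product structure of a type.
Hence these constructions commute with substitution and, by (F1), respect conversion.

\begin{example}
Let $A=\El\,i\to\El\,i$ and $B=\El\,(r\,(y\,m))$, where $i$, $r$, and $m$ are variables. Then
\[
Q_y\equiv\lambda s.\ \cn{base}\,\bigl(r\,(s\,i\,(\spn_A\,m)\,(y\,m)\,(\ev_A\,y\,m))\bigr).
\]
The selector $\neu\,x$ gives $\cn{base}\,(r\,(x\,i\,(\spn_A\,m)))$, in which $y$ no longer occurs.
The selector $\val$ gives $\cn{base}\,(r\,(y\,m))$.
\end{example}

\begin{lemma}[Typing]\label{lem:typing}
If $A=\Pi\vec z.\,\El\,a$ is small and well formed in $\Gamma$, then in $\Gamma$ we have
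\[
\code{A}:\Ty,\qquad \dn_A:A\to\Nf\,\code{A},\qquad \spn_A:\Pi\vec z.\ \Sp\,\code{A}\,a,
\]
\[
\ev_A:\Pi f{:}A.\ \Pi\vec z.\ \Ev\,\code{A}\,(\dn_A\,f)\,a\,(\spn_A\,\vec z)\,(f\,\vec z).
\]
Consequently $\up_A\,x:A$ for $x:\Var\,\code{A}$, and $\mix_A\,f\,s:A$ for $f:A$ and $s:\Sel\,\code{A}\,(\dn_A\,f)$.
\end{lemma}

\begin{proof}
By induction on the type. The atomic case is immediate.
For $C=\Pi y{:}A.\,B$, apply the induction hypothesis to $A$ in $\Gamma$ and to $B$ in $\Gamma,y{:}A$.
By substitution,
\begin{align*}
\sigma&:\Var\,\code{A}\to\Ty, & F&:\Pi x{:}\Var\,\code{A}.\ \Nf\,(\sigma\,x),\\
Q_y&:\Sel\,\code{A}\,(\dn_A\,y)\to\Ty, & P_y&:\Pi s{:}\Sel\,\code{A}\,(\dn_A\,y).\ \Nf\,(Q_y\,s).
\end{align*}
This types $\code{C}$ and $\dn_C$.
We have $\mix_A\,y\,(\neu\,x)\equiv\up_A\,x$ and, by $\eta$, $\mix_A\,y\,\val\equiv y$. Therefore
\begin{equation}\label{eq:ends}
Q_y^\circ\equiv\sigma,\qquad P_y^\circ\equiv F,\qquad Q_y\,\val\equiv\code{B},\qquad P_y\,\val\equiv\dn_B\,(f\,y).
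\end{equation}
The last two conversions show that the applications of $\cn{cons}$ and $\cn{step}$ are well typed.
The first two show that they have the required types.
\end{proof}

Now let $\thS=(k_1:X_1,\dots,k_m:X_m)$ be an LF theory, where each $X_i$ is a type or a kind.
We first turn its type constants into objects, as in the two-sort reduction of~\cite{AKL26}.
We regard the $k_i$ as object variables, take a variable $w$ as the world, and put
\[
\Type^*=\El\,\cn{u},\qquad (k\,\vec M)^*=\El\,(\cn{dec}\,(k\,\vec M)),\qquad (\Pi y{:}A.\,X)^*=\Pi y{:}A^*.\,X^*.
\]
Objects are unchanged, apart from their annotations.
If $w$ and the $k_i:X_i^*$ are read as constants, this translation of types and objects is a theory morphism.
It sends a type constant $k$ to $\lambda\vec z.\,\El\,(\cn{dec}\,(k\,\vec z))$.
So, by Judgment Preservation and induction on $m$, the context $w{:}\cn{W},k_1{:}X_1^*,\dots,k_m{:}X_m^*$ is well formed.
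Moreover, $\Delta\vdash_\thS M:A$ implies $M:A^*$ in its extension by $\Delta^*$.

We next instantiate this context by closed terms. Define
\[
Z_i=\Pi k_{i+1}{:}X_{i+1}^*.\ \dots\ \Pi k_m{:}X_m^*.\ \El\,\cn{u},\qquad
d=\lambda w.\,\code{Z_0},\qquad \omega=\cn{world}\,d.
\]
Working in the world $\omega$, we construct substitutions $\theta_i$ and closed objects $E_i:\Env\,\code{Z_i\theta_i}$ for $0\le i\le m$.
We start with $\theta_0=[w\leftarrow\omega]$ and $E_0=\cn{gen}\,d$.
For $i\ge1$, Definition~\ref{def:reify} gives $\code{Z_{i-1}\theta_{i-1}}=\cn{pi}\,\tau_i\,\sigma_i$ with $\tau_i=\code{X_i^*\theta_{i-1}}$. Put
\[
g_i=\cn{hd}\,\tau_i\,\sigma_i\,E_{i-1},\qquad
E_i=\cn{tl}\,\tau_i\,\sigma_i\,E_{i-1},\qquad
\theta_i=(\theta_{i-1},\ k_i\leftarrow\up_{X_i^*\theta_{i-1}}\,g_i).
\]
Then $\sigma_i\,g_i\equiv\code{Z_i\theta_i}$, so $E_i$ has the stated type, and $\theta_i$ is well typed by Lemma~\ref{lem:typing}.

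Let $\theta=\theta_m$. Composing the translation above with $\theta$ gives a theory morphism $\mu_\thS:\thS\to\Univ$, with
\[
\mu_\thS(M)\equiv M\theta\qquad\text{and}\qquad\mu_\thS(A)\equiv A^*\theta .
\]

\subsection{Adequacy Theorem}

\begin{theorem}[Universality]\label{thm:univ}
In LF with $\eta$, the morphism $\mu_\thS:\thS\to\Univ$ is adequate for every LF theory $\thS$.
\end{theorem}

The proof rests on three lemmas.
The first says that evidence is unique, the second gives injectivity, and the third gives surjectivity.

Call a context \emph{tame} if the type of each variable is $\cn{W}$ or, in some world, is small or of the form $\Var\,\tau$ or $\Sel\,\tau\,n$.
By inspection, every argument of a constant of $\Univ$, or of a variable of a tame context, has a type $\Pi\vec z.\,T$ with $T$ atomic and $\vec z$ tame.
Thus the context stays tame when we descend into a canonical object of atomic type.
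No variable of a tame context has a type ending in $\Ev$, $\Nf$, $\Sp$, or $\Env$.

\begin{lemma}[Determinism]\label{lem:det}
The following hold in every tame context $\Gamma$.
\begin{enumerate}
\item If $e:\Ev\,\tau\,n\,a\,p\,v$ and $e':\Ev\,\tau\,n\,a\,p\,v'$, then $v\equiv v'$ and $e\equiv e'$.
\item Let $s:\Sel\,\tau\,n$ be in $\Gamma$, let $x$ be fresh, and let $\pi=[s\leftarrow\neu\,x]$. If $N$ and $N'$ have the same atomic type and $N\pi\equiv N'\pi$, then $N\equiv N'$.
\end{enumerate}
In particular, two objects $Q,Q':\Sel\,\tau\,n\to\Ty$ with $Q^\circ\equiv Q'^\circ$ are convertible.
\end{lemma}

\begin{proof}
We take all objects canonical, and prove both items, for all $\Gamma$, by induction on the size of $e$ or $N$.
We use (F1) throughout.

(1) The heads of $e$ and $e'$ are $\cn{stop}$ or $\cn{step}$, and the head of $\tau$ determines which.
For $\cn{stop}$, we have $\cn{in}\,a\,v\equiv n\equiv\cn{in}\,a\,v'$, and the claim follows.
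Otherwise
\[
e=\cn{step}\,\tau_1\,n_1\,Q\,a_1\,p_1\,P\,v_1\,e_1,
\]
and likewise for $e'$ with primes, where $v_1\equiv v$ and $v_1'\equiv v'$.
The spine $p\equiv\cn{cons}\,\tau_1\,n_1\,Q\,a_1\,p_1$ is common to both types, so the first five arguments agree.
Hence $P$ and $P'$ have the same type.
The normal form $n\equiv\cn{lam}\,\tau_1\,Q^\circ\,P^\circ$ is also common, so $P^\circ\equiv P'^\circ$.
Item (2), applied to the bodies of $P$ and $P'$, gives $P\equiv P'$.
Now item (1) applies to $e_1$ and $e_1'$, and gives $v_1\equiv v_1'$ and $e_1\equiv e_1'$.

(2) Let $N=h\,\vec N$ and $N'=h'\,\vec N'$.
If $h\ne s$, then $N\pi$ has head $h$, which is not $x$.
If $h=s$, then $N=s\,a\,p\,v\,e$ and $N\pi\equiv x\,(a\pi)\,(p\pi)$.
The same holds for $N'$, so $h=h'$.

Suppose that $h\neq s$. Then $N_j\pi\equiv N_j'\pi$ for all $j$, and we show $N_j\equiv N_j'$ from left to right.
Since the earlier arguments agree, $N_j$ and $N'_j$ have the same type $\Pi\vec z.\,T$.
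Item (2) then applies to their bodies, in the tame context $\Gamma,\vec z$.

Suppose that $h=s$, and write $N'=s\,a'\,p'\,v'\,e'$.
The same argument gives $a\equiv a'$ and then $p\equiv p'$.
So $e:\Ev\,\tau\,n\,a\,p\,v$ and $e':\Ev\,\tau\,n\,a\,p\,v'$, and item (1) gives $v\equiv v'$ and $e\equiv e'$.
\end{proof}

Under $\cn{lam}$, a source variable is represented by a variable of type $\Var\,\tau$.
We therefore need more general contexts than those of the form $\mu_\thS(\Delta)$.

\begin{definition}[Frames]
A \emph{frame} is a triple $(\Delta,\Gamma,\rho)$ of a context of $\thS$, a context of $\Univ$, and a substitution.
We write $\sem{M}=M\rho$ for objects, and $\sem{X}=X^*\rho$ for types and kinds.
Frames are generated from $(\varnothing,\varnothing,\theta)$ as follows.
Given $\Delta\vdash_\thS A:\Type$, add $y{:}A$ to $\Delta$, and either
\begin{itemize}
\item add $y:\sem{A}$ to $\Gamma$ and $y\leftarrow y$ to $\rho$, or
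\item add $x_y:\Var\,\code{\sem{A}}$ to $\Gamma$ and $y\leftarrow\up_{\sem{A}}\,x_y$ to $\rho$.
\end{itemize}
\end{definition}

In a frame, $\Gamma$ is tame and $\rho$ is well typed.
So $\Delta\vdash_\thS M:A$ implies $\Gamma\vdash\sem{M}:\sem{A}$.
We also have $\sem{X[z\leftarrow M]}\equiv\sem{X}[z\leftarrow\sem{M}]$ for $z$ fresh for the frame.

\begin{lemma}[Injectivity]\label{lem:inj}
In every frame, $\sem{t}\equiv\sem{t'}$ implies $t\equiv t'$. In particular, a type and a kind never have convertible images.
\end{lemma}

\begin{proof}
We define a left inverse with values in the untyped $\lambda$-calculus.
Put $\widehat M=\lambda a\,p.\,p\,M$ and $\langle M,N\rangle=\lambda z.\,z\,M\,N$.
Let $|t|$ be obtained from $t$ by replacing each $x_y$ of $\Gamma$ by $\widehat y$, and the following constants as indicated.
\begin{align*}
|\El|=|\cn{dec}|&=\lambda w\,a.\,a & |\cn{u}|&=\lambda w.\,\Type\\
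|\cn{in}|&=\lambda w\,a\,v.\,v & |\cn{lam}|&=\lambda w\,\tau\,\sigma\,F\,y.\,F\,\widehat y\\
|\cn{nil}|&=\lambda w\,a\,f.\,f & |\cn{cons}|&=\lambda w\,\tau\,n\,Q\,a\,p\,f.\,p\,(f\,n)\\
|\cn{hd}|&=\lambda w\,\tau\,\sigma\,E.\,E\,(\lambda z\,z'.\,z) & |\cn{tl}|&=\lambda w\,\tau\,\sigma\,E.\,E\,(\lambda z\,z'.\,z')\\
|\cn{gen}|&=\lambda d.\,\langle\widehat{k_1},\dots\langle\widehat{k_m},\lambda z.\,z\rangle\dots\rangle
\end{align*}
Being a substitution, this map preserves conversion.

We claim that $|\dn_A|\equiv\lambda f.\,f$ and $|\spn_A|\equiv\lambda\vec z\,f.\,f\,\vec z$ for every small $A$.
The second claim implies $|\up_A\,x|\equiv M$ whenever $|x|\equiv\widehat M$.
Both claims are immediate for atomic types.
For $C=\Pi y{:}A.\,B$, the induction hypothesis gives
\[
|\dn_C|\equiv\lambda f\,y.\,f\,y\equiv\lambda f.\,f,\qquad
|\spn_C|\equiv\lambda y\,\vec z\,f.\ |\spn_B|\,\vec z\,(f\,y)\equiv\lambda y\,\vec z\,f.\,f\,y\,\vec z.
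\]
By construction, $|g_i|\equiv\widehat{k_i}$.
Hence $|\sem{k}|\equiv k$ for every constant $k$ of $\thS$ and every variable $k$ of $\Delta$.
The clauses for $\El$, $\cn{dec}$, and $\cn{u}$ undo the translation $X\mapsto X^*$.
So $|\sem{t}|\equiv t$, and we conclude by (F1).
\end{proof}

\begin{lemma}[Surjectivity]\label{lem:surj}
Let $(\Delta,\Gamma,\rho)$ be a frame, and let $N$ be an object in $\Gamma$.
\begin{enumerate}
\item If $\Delta\vdash_\thS A:\Type$ and $N:\sem{A}$, then $N\equiv\sem{M}$ for some $\Delta\vdash_\thS M:A$.
\item If $\Delta\vdash_\thS A:\Type$ and $N:\Nf\,\code{\sem{A}}$, then $N\equiv\dn_{\sem{A}}\,\sem{M}$ for some $\Delta\vdash_\thS M:A$.
\item Let $X=\Pi z_1{:}A_1.\dots\Pi z_l{:}A_l.\,X_0$ be a well-formed type or kind in $\Delta$, with $X_0$ atomic or equal to $\Type$. If $N:\Sp\,\code{\sem{X}}\,a$, then there are objects $\Delta\vdash_\thS M_j:A_j[z_1\leftarrow M_1,\dots,z_{j-1}\leftarrow M_{j-1}]$ such that
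\[
N\equiv\spn_{\sem{X}}\,\sem{M_1}\dots\sem{M_l}\qquad\text{and}\qquad\El\,a\equiv\sem{X_0[\vec z\leftarrow\vec M]}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If an object headed by a local constant has a type in the world $\omega$, then its hidden argument is convertible to $\omega$, by (F1).
So we stay in that world.

We first show that every canonical $E$ of a type $\Env\,\tau$ in $\Gamma$ is convertible to some $E_i$.
If $E=\cn{gen}\,d'$, then $\cn{world}\,d'\equiv\omega$, so $d'\equiv d$ and $E\equiv E_0$.
Otherwise $E=\cn{tl}\,\tau'\,\sigma'\,E'$, and by induction $E'\equiv E_i$ for some $i$.
Comparing types gives $\cn{pi}\,\tau'\,\sigma'\equiv\code{Z_i\theta_i}$.
Hence $i<m$, $\tau'\equiv\tau_{i+1}$, and $\sigma'\equiv\sigma_{i+1}$, so $E\equiv E_{i+1}$.
The same comparison shows that every well-typed $\cn{hd}\,\tau\,\sigma\,E$ of this world is convertible to some $g_i$.

We now take $N$ canonical and prove the three items, for all frames, by induction on its size.

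(1) If $A=\Pi y{:}A_1.\,A_2$, then $N=\lambda y.\,N'$.
We extend the frame in the first way, apply (1) to $N'$, and abstract over $y$.
If $A$ is atomic, then $\sem{A}$ has the form $\El\,a$.
The head of $N$ is then a variable or $\cn{hd}$, the only constant whose type ends in $\El$. There are two cases.
\begin{itemize}
\item $N=k\,\vec N$, where $k:X$ is a variable of $\Delta$ added in the first way. Applying (1) to the arguments from left to right gives well-typed arguments $\vec M$ for $k$ with $N_j\equiv\sem{M_j}$.
\item $N=g\,a'\,p$, where $g$ is some $x_y$ or is convertible to some $g_i$. There is then a declaration $k:X$ in $\Delta$ or $\thS$ with $g:\Var\,\code{\sem{X}}$ and $\sem{k}\equiv\up_{\sem{X}}\,g$. Applying (3) to $p$ gives well-typed arguments $\vec M$ for $k$ with $N\equiv(\up_{\sem{X}}\,g)\,\sem{M_1}\dots\sem{M_l}$.
\end{itemize}
In both cases $N\equiv\sem{k}\,\sem{M_1}\dots\sem{M_l}$, and $\Delta\vdash_\thS k\,\vec M:Y$ for a type or kind $Y$ with $\sem{Y}\equiv\sem{A}$.
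By Lemma~\ref{lem:inj}, $Y$ is a type and $Y\equiv A$. So we can take $M=k\,\vec M$.

(2) If $A$ is atomic, then $N=\cn{in}\,a\,v$ with $v:\sem{A}$, and we apply (1) to $v$.
If $A=\Pi y{:}A_1.\,A_2$, then $N=\cn{lam}\,\tau\,\sigma\,(\lambda x_y.\,N')$, where $\cn{pi}\,\tau\,\sigma\equiv\code{\sem{A}}$.
Extend the frame in the second way.
In the new frame, $N'$ has type $\Nf\,\code{\sem{A_2}}$, so (2) gives an object $M':A_2$.
By the definition of $\dn$ at a product, we can take $M=\lambda y.\,M'$.

(3) If $l=0$, then $N$ has head $\cn{nil}$, and both conversions follow from its type.
Otherwise write $X=\Pi y{:}A_1.\,X'$, and let $\sigma$ and $Q_y$ be as in Definition~\ref{def:reify} for $\sem{X}$.
We have $N=\cn{cons}\,\tau\,n\,Q\,a'\,N'$ with $\tau\equiv\code{\sem{A_1}}$, $Q^\circ\equiv\sigma$, and $a'\equiv a$.
By (2), $n\equiv\dn_{\sem{A_1}}\,\sem{M_1}$ for some $M_1:A_1$.

Put $Q'=Q_y[y\leftarrow\sem{M_1}]$.
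It has the same type as $Q$, and $Q'^\circ\equiv\sigma$ by~\eqref{eq:ends}.
Lemma~\ref{lem:det} gives $Q\equiv Q'$.
By~\eqref{eq:ends} again, $Q\,\val\equiv\code{\sem{X'[y\leftarrow M_1]}}$.
So (3) applies to $N':\Sp\,(Q\,\val)\,a$.
It yields $M_2,\dots,M_l$ and the required conversion for $\El\,a$.
Every argument of $\cn{cons}$ in $N$ is now convertible to the corresponding argument in $\spn_{\sem{X}}\,\sem{M_1}\dots\sem{M_l}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Given $\Delta$, take the frame in which all variables are added in the first way.
Up to conversion, $\Gamma$ is $\mu_\thS(\Delta)$, and $\sem{-}$ agrees with $\mu_\thS$ on objects and types.
Lemma~\ref{lem:inj} gives injectivity, and Lemma~\ref{lem:surj}(1) gives surjectivity.
\end{proof}

\subsection{The Role of \texorpdfstring{$\eta$}{eta}}\label{sec:eta}

The meta-theorems of~\cite{TR25} hold with and without $\eta$. Theorem~\ref{thm:univ} does not, whatever target is chosen.

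\begin{theorem}\label{thm:eta}
In LF without $\eta$, for every LF theory $\thT$ there is an LF theory with no conservative morphism into $\thT$.
\end{theorem}

\begin{proof}
Define the \emph{weight} of types and kinds by
\[
\|a\|=\|\Type\|=0,\qquad\|B\,M\|=\|\lambda x{:}A.\,B\|=\|B\|,\qquad\|\Pi x{:}A.\,X\|=1+\|A\|+\|X\|.
\]
It is invariant under substitution and conversion.
Choose $n\ge1$ larger than the weight of every type and kind declared in $\thT$.
Let $\iota^n\to\iota$ be the type of $n$-ary functions on $\iota$, and let $\thS$ be
\[
\iota:\Type,\qquad P:\iota\to\Type,\qquad c:(\iota^n\to\iota)\to\iota.
\]
Let $\mu:\thS\to\thT$ be a morphism and put $m=\|\mu(\iota^n\to\iota)\|$.
Then $m\ge n$ and $m>\|\mu(\iota)\|$.
Let $t$ be the $\beta$-normal form of $\mu(c)\,f$, where $f:\mu(\iota^n\to\iota)$ is a variable.

Every subterm of $t$, including those in annotations, has a type or kind of weight at most $m$.
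To see this, descend from the root, maintaining also that the variables in scope have types of weight at most $m$, and that the subterms of kind $\Type$ have weight at most $m$.
The components of an abstraction or a product satisfy the bounds if the whole does.
The arguments and partial applications in $h\,\vec N$ satisfy them because $h$ does.

It follows that $f$ occurs in $t$ only in function position.
It is not $t$ itself, since $\|\mu(\iota)\|<m$.
If it were the body of an abstraction or the argument of a function, that abstraction or function would have a type or kind of weight above $m$.
Therefore $t[f\leftarrow\lambda x{:}\mu(\iota).\,f\,x]\equiv t$, that is, $\mu(c\,(\lambda x{:}\iota.\,f\,x))\equiv\mu(c\,f)$.

Take $\Delta=(f:\iota^n\to\iota,\ h:P\,(c\,f))$ and $A=P\,(c\,(\lambda x{:}\iota.\,f\,x))$.
Then $h$ inhabits $\mu(A)$ in $\mu(\Delta)$.
A normal inhabitant of $A$ in $\Delta$ could only be $h$, but $A$ and $P\,(c\,f)$ are distinct $\beta$-normal forms.
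So $\mu$ is not conservative.
\end{proof}

\section{Obstructions in the Presence of Rewriting}\label{sec:rew}

Once the source may have rewrite rules, even the existence of a morphism is a strong constraint.
The results of this section hold with and without $\eta$.
They do not concern translations other than morphisms, such as the replacement of rules by axioms in~\cite{BDTW24}.

\subsection{Type-Level Rewriting}

A morphism may collapse objects, but it cannot remove a product.
A computation that emits one product per step must therefore be reproduced in the target.
This permits a diagonal argument.
Its conclusion is analogous to the absence of a universal finitely presented group with solvable word problem~\cite{BR66}, but here no injectivity is assumed.

\begin{definition}
A theory is \emph{arity-bounded} if there is an algorithm that, given a closed type $A$ of kind $\Type$, returns a number $\alpha(A)$ such that no well-formed type convertible to $A$ begins with more than $\alpha(A)$ products.
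\end{definition}

Convergent theories are arity-bounded.
Indeed, every type convertible to $A$ reduces to the normal form of $A$, and reduction keeps leading products.

\begin{theorem}\label{thm:arity}
For every arity-bounded theory $\thT$, and in particular for every convergent one, there is a convergent theory with no morphism into $\thT$.
Its rules are well-typed, left-linear, non-overlapping rules on types.
\end{theorem}

Let $\mathcal M$ be a register machine~\cite{Min67} with registers $r_1,\dots,r_m$ and initial state $q_0$.
Assume that it halts on every input, where the input is placed in $r_1$ and the other registers are zero.
We equip it with a clock, so that it halts from every configuration.
The existence of machines with this property goes back to Davis~\cite{Dav56}.

The theory $\thS_{\mathcal M}$ declares $\cn{nat}:\Type$, $0:\cn{nat}$, $\cn{s}:\cn{nat}\to\cn{nat}$, and $q:\cn{nat}^{m+3}\to\Type$ for each state $q$.
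The arguments of $q$ are the input $n$, a budget $b$, the registers, and the remaining time $t$.
Each non-final state has the restart rule
\[
q\ n\ b\ \vec r\ 0\ \rw\ \cn{nat}\to q_0\ n\ (\cn{s}\,b)\ n\ 0\dots0\ (\cn{s}\,b).
\]
A state that increments $r_j$ and goes to $q'$ also has the rule
\[
q\ n\ b\ \vec r\ (\cn{s}\,t)\ \rw\ \cn{nat}\to q'\ n\ b\ \vec r\,[r_j\leftarrow\cn{s}\,r_j]\ t.
\]
A state that goes to $q'$ if $r_j=0$, and otherwise decrements $r_j$ and goes to $q''$, also has the rules
\begin{align*}
q\ n\ b\ \vec r\,[r_j\leftarrow0]\ (\cn{s}\,t)\ &\rw\ \cn{nat}\to q'\ n\ b\ \vec r\,[r_j\leftarrow0]\ t,\\
q\ n\ b\ \vec r\,[r_j\leftarrow\cn{s}\,r_j]\ (\cn{s}\,t)\ &\rw\ \cn{nat}\to q''\ n\ b\ \vec r\ t.
\end{align*}

\begin{lemma}[Convergence]\label{lem:conv}
$\thS_{\mathcal M}$ is a convergent theory.
\end{lemma}

\begin{proof}
Confluence follows from (R1).
Both sides of each rule have kind $\Type$ when all variables have type $\cn{nat}$, so the rules preserve typing~\cite[Lemma 1]{TR25}.

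The rules define a deterministic transition system on states with numerical arguments.
It has no infinite run.
Such a run would restart infinitely often, with the same $n$ and increasing $b$.
But once $b$ exceeds the running time of $\mathcal M$ on $n$, the run reaches a final state.

Let $\mathrm{SN}$ be the set of strongly normalizing objects.
We claim that $q\,M_1\dots M_{m+3}$ is strongly normalizing whenever all $M_j\in\mathrm{SN}$.
Let the \emph{value} of $M_j$ be the number of leading symbols $\cn{s}$ in its normal form.
We argue by induction on the length of the run from these values, and then on the sum of the maximal reduction lengths of the $M_j$.
A step inside an argument keeps the values and lowers the sum.
A step at the root gives $\cn{nat}\to q'\,\vec M'$, where the $M'_j$ are in $\mathrm{SN}$ and the values have made one transition.
This proves the claim.

We conclude by Tait's method.
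Write $X\Rightarrow Y$ for the set of $t$ such that $t\,N\in Y$ for all $N\in X$.
Let $H$ be the set of objects $M$ such that $M\,\vec N\in\mathrm{SN}$ for every finite sequence $\vec N$ in $\mathrm{SN}$.
Let $R(\Type)$ be the set of strongly normalizing types, and put
\[
R(\cn{nat})=\mathrm{SN},\quad R(q)=H,\quad R(B\,M)=R(\lambda x{:}A.\,B)=R(B),\quad R(\Pi x{:}A.\,X)=R(A)\Rightarrow R(X).
\]
The map $R$ is invariant under substitution.
It is invariant under conversion because $H=\mathrm{SN}\Rightarrow H$.
All these sets consist of strongly normalizing terms.
They are closed under head $\beta$-expansion with strongly normalizing argument and annotation.
The sets of objects contain every strongly normalizing $x\,\vec N$.

Each constant $k:X$ belongs to $R(X)$: this is clear for $\cn{nat}$, $0$, and $\cn{s}$, and for $q$ it is the claim above.
Let $\theta$ map each $x:A$ of $\Gamma$ into $R(A)$.
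Induction on derivations now shows that $\Gamma\vdash t:X$ implies $t\theta\in R(X)$, and that $K\theta$ is strongly normalizing for every kind $K$ well formed in $\Gamma$.
We take $\theta$ to be the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arity}]
Consider the quadruples of closed terms of $\thT$ with
\[
N:\Type,\qquad z:N,\qquad s:N\to N,\qquad F:N\to\Type.
\]
Put $D=\lambda n{:}\cn{nat}.\ q_0\,n\,0\dots0$.
Any morphism $\mu:\thS_{\mathcal M}\to\thT$ gives such a quadruple $(\mu(\cn{nat}),\mu(0),\mu(\cn{s}),\mu(D))$.
If there are no quadruples, we are done.
Otherwise, since typing is recursively enumerable, we can list them effectively as $(N_i,z_i,s_i,F_i)$ for $i\in\mathbb N$, possibly with repetitions.
The function
\[
f(i)=1+\alpha\bigl(F_i\,(s_i^{\,i}\,z_i)\bigr)
\]
is total and computable.
Choose $\mathcal M$ to compute $f$ into a register that is initially zero.
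On input $i$, it then runs for at least $f(i)$ steps.
The theory $\thS_{\mathcal M}$ is convergent by Lemma~\ref{lem:conv}.

The run of $D\,(\cn{s}^i\,0)$ begins with a restart, so it ends with a complete simulation of $\mathcal M$ on $i$.
Thus $D\,(\cn{s}^i\,0)$ reduces to a well-formed type with at least $f(i)$ leading products.
Suppose that $\mu:\thS_{\mathcal M}\to\thT$ is a morphism, and let $i$ be an index of its quadruple.
Then $F_i\,(s_i^{\,i}\,z_i)=\mu(D\,(\cn{s}^i\,0))$ is convertible to a well-formed type with at least $f(i)$ leading products.
This contradicts the definition of $f$.
\end{proof}

\subsection{Untyped Conversion}

One might hope to escape Theorem~\ref{thm:arity} by giving up termination and putting an interpreter for rewrite systems into the target.
But an interpreter must also accept some inconsistent systems.
Because conversion is untyped, their effect cannot be confined to one type or one world.

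Call a theory \emph{degenerate} if two distinct variables are convertible.
By substitution, all its objects are then convertible.
A confluent theory is never degenerate.
The following proof adapts Kuznetsov's argument for finitely presented simple algebras~\cite{Kuz58}.

\begin{theorem}\label{thm:untyped}
For every non-degenerate theory $\thT$, which need not be confluent or terminating, there is a confluent theory with no morphism into $\thT$.
Its rules are well-typed, linear, first-order rules on objects.
\end{theorem}

Fix a finitely presented semigroup whose congruence $\sim$ on non-empty words is undecidable~\cite{Pos47}.
For words $u$ and $v$, the theory $\thS_{u,v}$ declares $\iota:\Type$, a constant of type $\iota$ for each letter, and
\[
\varepsilon:\iota,\qquad\cn{snoc}:\iota\to\iota\to\iota,\qquad\cn{sel}:\iota\to\iota\to\iota\to\iota.
\]
Write $M\cdot a_1\dots a_k$ for $\cn{snoc}\,(\dots(\cn{snoc}\,M\,a_1)\dots)\,a_k$.
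For each defining relation $l=r$, the theory has the rules $z\cdot l\rw z\cdot r$ and $z\cdot r\rw z\cdot l$.
It also has the rules
\[
\cn{sel}\,x\,y\,(\varepsilon\cdot u)\rw x,\qquad\cn{sel}\,x\,y\,(\varepsilon\cdot v)\rw y.
\]

\begin{lemma}[Dichotomy]\label{lem:dich}
If $u\sim v$, then $\thS_{u,v}$ is degenerate. Otherwise it is confluent.
\end{lemma}

\begin{proof}
If $u\sim v$, then $\varepsilon\cdot u\equiv\varepsilon\cdot v$, and hence $x\equiv y$.

Suppose that $u\not\sim v$.
Let $\to_1$ be reduction by the semigroup rules.
It is symmetric, hence confluent.
Let $\to_2$ be $\beta(\eta)$-reduction together with the rules $\cn{sel}\,x\,y\,(\varepsilon\cdot w)\rw x$ for all $w\sim u$, and $\cn{sel}\,x\,y\,(\varepsilon\cdot w)\rw y$ for all $w\sim v$.
These rules do not overlap, so $\to_2$ is confluent by (R1).
The union of the two relations has the same reflexive-transitive closure as reduction in $\thS_{u,v}$.

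It remains to check the hypothesis of (R2). Let $t\to_1t_1$ and $t\to_2t_2$.
\begin{itemize}
\item If the redexes are disjoint, or if the second lies in the instance of $z$, the steps commute, since $z$ occurs exactly once on each side.
\item If the first redex lies in a subterm matched by a variable of the second, including the subterms of a $\beta$- or $\eta$-redex, we contract the second in $t_1$ and all copies of the first in $t_2$. An $\eta$-redex survives because $\to_1$ preserves free variables.
\item If the first redex lies in the argument $\varepsilon\cdot w$ of a $\cn{sel}$-redex, it replaces $w$ by a congruent word. Then $t_1\to_2t_2$.
\end{itemize}
There is no other overlap. In particular, a $\to_1$-redex has a letter as its last argument, so it is not the body of an $\eta$-redex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:untyped}]
Let $L$ be the set of pairs $(u,v)$ for which a morphism $\thS_{u,v}\to\thT$ exists.
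It is recursively enumerable, since a morphism is certified by finitely many terms, typing derivations, and conversions.
Morphisms fix variables and preserve conversion.
As $\thT$ is not degenerate, Lemma~\ref{lem:dich} shows that $L$ is contained in the complement of $\sim$.
That complement is not recursively enumerable.
So there is a pair $(u,v)\notin L$ with $u\not\sim v$, and $\thS_{u,v}$ is confluent by Lemma~\ref{lem:dich}.
\end{proof}

\begin{corollary}
No theory receives conservative morphisms from all confluent theories.
\end{corollary}

\begin{proof}
Such a theory would be degenerate by Theorem~\ref{thm:untyped}.
Consider the source $(\iota:\Type,\ P:\iota\to\Type)$.
In the context $x:\iota,\ y:\iota,\ h:P\,x$, the type $P\,y$ is empty, but $h$ inhabits its image in any degenerate theory.
\end{proof}

\begin{remark}
The sources in Theorem~\ref{thm:untyped} do not terminate, so neither that theorem nor Theorem~\ref{thm:arity} subsumes the other.
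Theorem~\ref{thm:untyped} applies to the confluent theory $\mathcal U$ of~\cite{BDG23}, and to all of its finite confluent extensions.
This is consistent with~\cite{BDG23}, whose results concern a specific family of logics.
\end{remark}

\section{Conclusion}

\paragraph{Summary}
In LF with $\eta$, the target of a translation can be fixed in advance: every finite theory is adequately definable in the third-order theory $\Univ$.
Without $\eta$, no LF theory can play this role, even conservatively.
In $\lpr$, neither the convergent theories nor the confluent theories have a member that receives morphisms from all the others.
Thus, as measured by morphisms and in the presence of $\eta$, a fixed list of constants can replace all rule-free theories, whereas no fixed list of constants and rules can conservatively replace all confluent ones.

\paragraph{Open Problems}
We do not know whether a second-order LF theory can be universal.
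Our negative results leave room for universal theories for restricted classes of rules, such as the decoding rules of~\cite{CD07}.
They also leave open whether a non-terminating universal theory exists when conversion is typed.

\begin{thebibliography}{99}

\bibitem{AKL26} S.~Avrillon, A.~Kaposi, A.~Lafont, N.~Najmaei, and J.~Rosain. For generalised algebraic theories, two sorts are enough. arXiv:2601.19426, 2026.

\bibitem{Bar84} H.~Barendregt. \emph{The Lambda Calculus: Its Syntax and Semantics}. North-Holland, 1984.

\bibitem{BS91} U.~Berger and H.~Schwichtenberg. An inverse of the evaluation functional for typed $\lambda$-calculus. In \emph{LICS}, 1991.

\bibitem{BDG23} F.~Blanqui, G.~Dowek, E.~Grienenberger, G.~Hondet, and F.~Thir\'e. A modular construction of type theories. \emph{Logical Methods in Computer Science}, 19(1), 2023.

\bibitem{BDTW24} V.~Blot, G.~Dowek, T.~Traversi\'e, and T.~Winterhalter. From rewrite rules to axioms in the $\lambda\Pi$-calculus modulo theory. In \emph{FoSSaCS}, 2024.

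\bibitem{BR66} W.~Boone and H.~Rogers. On a problem of J.~H.~C. Whitehead and a problem of Alonzo Church. \emph{Mathematica Scandinavica}, 19, 1966.

\bibitem{CP03} I.~Cervesato and F.~Pfenning. A linear spine calculus. \emph{Journal of Logic and Computation}, 13(5), 2003.

\bibitem{CD07} D.~Cousineau and G.~Dowek. Embedding pure type systems in the lambda-Pi-calculus modulo. In \emph{TLCA}, 2007.

\bibitem{Dav56} M.~Davis. A note on universal Turing machines. In \emph{Automata Studies}. Princeton University Press, 1956.

\bibitem{FM90} A.~Felty and D.~Miller. Encoding a dependent-type $\lambda$-calculus in a logic programming language. In \emph{CADE}, 1990.

\bibitem{Geu92} H.~Geuvers. The Church--Rosser property for $\beta\eta$-reduction in typed $\lambda$-calculi. In \emph{LICS}, 1992.

\bibitem{HHP93} R.~Harper, F.~Honsell, and G.~Plotkin. A framework for defining logics. \emph{Journal of the ACM}, 40(1), 1993.

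\bibitem{HL07} R.~Harper and D.~Licata. Mechanizing metatheory in a logical framework. \emph{Journal of Functional Programming}, 17, 2007.

\bibitem{HP05} R.~Harper and F.~Pfenning. On equivalence and canonical forms in the LF type theory. \emph{ACM Transactions on Computational Logic}, 6(1), 2005.

\bibitem{Hig61} G.~Higman. Subgroups of finitely presented groups. \emph{Proceedings of the Royal Society A}, 262, 1961.

\bibitem{Kuz58} A.~Kuznetsov. Algorithms as operations in algebraic systems. \emph{Uspekhi Matematicheskikh Nauk}, 13(3), 1958.

\bibitem{MC12} C.~Martens and K.~Crary. LF in LF: mechanizing the metatheories of LF in Twelf. In \emph{LFMTP}, 2012.

\bibitem{Min67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{OR94} V.~van Oostrom and F.~van Raamsdonk. Weak orthogonality implies confluence: the higher-order case. In \emph{LFCS}, 1994.

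\bibitem{Pos47} E.~Post. Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic}, 12(1), 1947.

\bibitem{Rab24} F.~Rabe. A logical framework perspective on conservativity. In \emph{CICM}, 2024.

\bibitem{TR25} T.~Traversi\'e and F.~Rabe. Formalizing representation theorems for a logical framework with rewriting. arXiv:2504.07537, 2025.

\bibitem{WCPW02} K.~Watkins, I.~Cervesato, F.~Pfenning, and D.~Walker. A concurrent logical framework I: judgments and properties. Technical Report CMU-CS-02-101, 2002.

\bibitem{WWK17} B.~Westerbaan, B.~Westerbaan, R.~Kuyper, C.~Tankink, R.~Viehoff, and H.~Barendregt. Statman's hierarchy theorem. \emph{Logical Methods in Computer Science}, 13(4), 2017.

\end{thebibliography}

\end{document}
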